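# Identifying Every Stochastic Block Model from $\widetilde O(q^{4/3})$ Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how large a sampled network must be for its distribution to determine a stochastic block model with $q$ communities. Without assumptions on the parameters, the best published bound is $4q^2-q$ nodes. We show that $O(q^{4/3}\log^4 q)$ nodes suffice, even when the competing model is an arbitrary graphon. The communities only need *distinct* connection probabilities: we require no rank condition, no distinct degrees and no genericity. The proof first converts subgraph densities into permutation invariants whose degree in each variable is bounded. It then shows that these invariants separate orbits, using the structure of large alternating sections in automorphism groups of graphs.

## 1 Introduction

The stochastic block model (SBM) [12] is a basic latent variable model for networks. Each node belongs to a hidden community, and edges appear independently with probabilities that depend on the communities of their endpoints. Estimation from motif counts, or from many small networks, is possible only if small subgraphs determine the parameters. Allman, Matias and Rhodes [2] asked for the least number of nodes at which this happens. In graph limit theory, the same quantity is the size of the graphs needed to force a generalized quasirandom graph [17].

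When the communities have distinct expected degrees, $2q+1$ nodes are enough [11]. In general, communities may look alike locally and differ only in how they fit into the whole model. The best published general bound, $4q^2-q$, is due to Grzesik, Král' and Pikhurko [11]. Their argument represents each community by about $q$ nodes.

In this paper, we show that $\widetilde O(q^{1/3})$ nodes per community suffice. We make the following contributions.

- We prove that every SBM is identified from $O(q^{4/3}\log^4q)$ nodes (Theorem 1), and that its number of communities is determined by $4q+2$ nodes (Proposition 2).
- We show that $O(q(D+\log q))$ nodes determine every invariant of degree at most $D$ in each community proportion and about $D^2$ in each edge probability (Section 3).
- We show that large alternating sections of the automorphism group of a graph give rise to parts that can be exchanged freely (Section 4).
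- We use this structure to separate orbits with $D=\widetilde O(q^{1/3})$ (Section 5).

We do not determine the exact order of growth. At least $q$ nodes are necessary [2, Proposition 9], and whether the exponent can be lowered to $1$ remains open.

### 1.1 Related Work

**Identifiability of block models.** Generic identifiability from $O(q^4)$ nodes was proved in [2], following [1]. Moment methods under linear independence or distinct-degree conditions appear in [4, 5]. Dharmawan and Chin [7] describe rank-two degree-corrected models that small motifs cannot distinguish. Our result covers all parameter values.

**Forcing step graphons.** Lovász and Sós [17] obtained the bound $(10q)^q+q$. Lovász [16] reduced it to $4(2q+3)^8$, and [11] to $4q^2-q$. We follow [11] in first forcing groups of nodes to lie in common communities, but our construction needs far fewer nodes. It uses the principle that distinct distributions become linearly independent under repeated observation [1], in a form close to the Hadamard extensions of [10].

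**Invariants and permutation groups.** Göbel [9] bounds the total degree of generating invariants of permutation groups, and Hordan et al. [13] bound the total degree needed to separate weighted graphs. We need to control the degree in each variable separately. Our tools come from graph isomorphism testing: individualization with a potential function [21], recursion through systems of imprimitivity [18], and Babai's Unaffected Stabilizer Theorem [3]. The passage from even to odd symmetries in Section 4 is related to results in [6, 14].

## 2 Preliminaries

**Notations.** Logarithms are in base two, and $[n]=\{1,\dots,n\}$. For a permutation group $G$, we write $G_S$ for the stabilizer of $S$, and $G^S$ for the group induced on an invariant set $S$. A *section* of a group is a quotient of a subgroup.

**Stochastic block models.** A graphon is a symmetric measurable function $U:[0,1]^2\to[0,1]$. Draw $z_1,\dots,z_n$ independently and uniformly, and join nodes $u,v$ independently with probability $U(z_u,z_v)$. We denote the law of this graph by $\mathbb P_n(U)$. It determines the expectation of every multilinear polynomial in the numbers $U(z_u,z_v)$, $u<v$.

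An SBM with $q$ communities is a step graphon with part sizes $\pi_1,\dots,\pi_q>0$ and a symmetric matrix of values $W\in[0,1]^{q\times q}$ whose rows are distinct. Distinctness loses no generality, since communities with equal rows can be merged.

**Identification goal.** We say that $n$ nodes *identify* $(\pi,W)$ if every graphon with the same law $\mathbb P_n$ is, up to a null set, an SBM whose parameters are a relabeling of $(\pi,W)$.

**Theorem 1** (Main result). *There is an absolute constant $C$ such that every SBM with $q\ge2$ communities is identified by $\lceil Cq^{4/3}\log^4q\rceil$ nodes.*

## 3 From Subgraphs to Invariants

The first step reduces the comparison to two SBMs of the same size.

**Proposition 2** (Number of communities). *A graphon that has the same law $\mathbb P_{4q+2}$ as an SBM with $q$ communities is itself an SBM with $q$ communities.*

Let $X=[q]$, whose elements we call *points*. Let $E=X\sqcup X^2$ be the set of *coordinates*. A *string* is a vector $x\in\mathbb R^E$, and permutations of $X$ act by $(gx)_e=x_{g^{-1}e}$. We regard an SBM as the string $t=(\pi,W)$. The *load* of a polynomial at $e$ is its degree in $x_e$.

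**Proposition 3** (Subgraphs determine invariants of small load). *Let $D$ be a positive multiple of $4$. Suppose two SBMs $t,t'$ with $q\ge2$ communities have the same law $\mathbb P_n$, where $n\ge 2Dq+6q(\lceil\log q\rceil+1)$. Then*
$$\sum_{g\in S_q}p(gt)=\sum_{g\in S_q}p(gt')$$
*for every polynomial $p$ with load at most $D$ on $X$ and at most $\binom D2$ on $X^2$.*

Both propositions are proved in Appendix B.

A group $G\le S_q$ is *closed* if it contains every permutation that preserves all its orbits on $X^2$. The group $S_q$ is closed. So is the stabilizer of any subset of $E$ in a closed group.

**Theorem 4** (Separation with small load). *Let $G\le S_q$ be closed, with $q\ge 2$, and let $t,t'$ lie in different $G$-orbits. There is a polynomial whose restriction to $Gt\cup Gt'$ is the indicator of a nonempty subset of one of the two orbits. Its load is $O(q^{1/3}\log^4q)$ on $X$ and $O(q^{2/3}\log^3q)$ on $X^2$.*

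Theorem 1 follows. By Proposition 2, the competing graphon is an SBM $t'$ with $q$ communities. If it were not a relabeling of $t$, the polynomial from Theorem 4 would contradict Proposition 3 for a suitable $D=O(q^{1/3}\log^4q)$.

For bounded $q$, Theorem 4 is ordinary interpolation. From now on, $q$ is large and
$$L=\lceil 2q^{1/3}\rceil,\qquad k=\lceil\log(4q^2)\rceil .$$
In particular, $q\le L^3/8$.

## 4 Interchangeable Fibers

Determining all coordinates of a string is too expensive when the group can permute many of them arbitrarily. This section describes the symmetries responsible for this.

### 4.1 Definition

A group is *$B$-tame* if it has no section isomorphic to $A_B$. Tameness is preserved by subgroups, quotients and extensions. Hence $G$ has a smallest normal subgroup $G^{(B)}$ with $B$-tame quotient. This subgroup has no nontrivial $B$-tame quotient, and $H\le G$ implies $H^{(B)}\le G^{(B)}$. We write $G^\circ=G^{(L)}$.

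**Proposition 5** (Families and supports). *Let $G\le S_q$.*

*(a) Every simple quotient of $G^\circ$ is $\mathrm{Alt}(\Gamma)$ for a set $\Gamma$ with $|\Gamma|\ge L$. We call $\Gamma$ a **family** and its elements **sites**. The group $G$ permutes the families and their sites, and $G^\circ$ induces $\prod_\Gamma\mathrm{Alt}(\Gamma)$.*

*(b) Each point $a$ has a **support** $T(a)$ of at most two sites, with $T(ga)=gT(a)$. On each family $\Gamma$, the stabilizer $G^\circ_a$ induces every even permutation that fixes $T(a)\cap\Gamma$ pointwise. The support is empty exactly when $G^\circ$ fixes $a$.*

*(c) Call $\Gamma$ **huge** if $|\Gamma|\ge L^2$. A support that meets a huge family is a singleton. The group $G^{(L^2)}$ induces the product of the alternating groups on the huge families, and it fixes every point whose support meets none of them.*

The support of a pair $(a,b)$ is $T(a)\cup T(b)$. For $Z\subseteq\Gamma$, let $G[Z]$ be the subgroup of $G$ fixing every point whose support avoids $Z$.

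### 4.2 Structure of a Family

Fix a family $\Gamma=[s]$. Let $E'$ be a nonempty $G_\Gamma$-invariant set of coordinates, each of whose supports is a single site of $\Gamma$. The *fiber* $F_i$ consists of the coordinates in $E'$ with support $\{i\}$. Let $H$ be the stabilizer of site $1$, and put
$$F=F_1,\qquad K=G[\{1\}]^F,\qquad Q=H^F/K .$$
A *type* is a $K$-orbit in $\mathbb R^F$. Once the fibers are identified with $F$, the *profile* $M(x)$ of a string is the multiset of the types of its $s$ fibers.

**Proposition 6** (Profiles determine strings). *If $G$ is closed, there are identifications of the fibers with $F$ by elements of $G$, and a homomorphism $\rho:G_\Gamma\to Q$, such that:*

*(a) $M(gx)=\rho(g)M(x)$, and $\rho(g)$ is the class of $g|_F$ for $g\in H$;*

*(b) if $M(x)=M(x')$, then $gx=x'$ on $E'$ for some $g\in G[\Gamma]$;*

*(c) $\rho(G^\circ)=1$, and so $(G^\circ\cap H)^F\le K$.*

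The proofs are in Appendix C. Closedness is essential for (b), which needs odd permutations of the fibers as well as even ones.

## 5 Isolating an Orbit

### 5.1 Definition

We maintain a finite set $\mathcal X$ of strings, called *survivors*. A function on $\mathcal X$ has a given load if it is the restriction of a polynomial with at most that load. To *enforce* a subset is to express its indicator in this way and then discard the other survivors. Loads add over successive steps.

The *palette* of a string on $S\subseteq E$ is the multiset of its entries there. The set $S$ is *balanced* if all survivors have the same palette on it. On a balanced set, the level set $\{e\in S:x_e=\lambda\}$ can be enforced with load one (Lemma A.2).

To *pin* a level set on a balanced $G$-invariant set is to enforce it and replace $G$ by its stabilizer. If $\mathcal X$ is a union of $\kappa$ orbits of $G$, pinning does not increase $\kappa$.

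Give a coordinate the *budget* $B=L$ if it is a point, and $B=L^2$ if it is a pair. Its *column* is its $G^{(B)}$-orbit. Its *cell* consists of the coordinates in that column with the same support. An orbit of coordinates is *active* if the survivors do not all have one common constant value on it.

### 5.2 Algorithm and Guarantee

If $t$ and $t'$ have different palettes on $E$, an affine function of an elementary symmetric polynomial proves Theorem 4. Otherwise we run the following procedure.

> **Algorithm 1: Refinement.** Start from $\mathcal X=Gt\cup Gt'$. Repeatedly apply the first applicable rule.
>
> 0. Suppose that, for some list of at most $k$ values, the tuples of level sets on $E$ of the survivors are not all $G$-equivalent. Enforce the equivalence class that contains the fewest orbits of survivors.
> 1. Suppose that at most $k$ level sets of a survivor on an orbit $O$ have a common stabilizer that is intransitive on the columns of $O$. Pin them.
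> 2. Suppose an active orbit has cells of size at most $B$, and one palette occupies at least a $1/B$ fraction of them. For one survivor, enforce which cells have this palette and pass to their stabilizer. Then pin all their entries.
> 3. Suppose a set $S$ is at most half of an orbit of coordinates and has at most $2q^2$ translates. Suppose also that stabilizing $S$, together with at most $B$ level sets of a survivor on $S$, shrinks the orbits of at least $L^2/4$ points to at most $0.995$ of their size. Enforce that survivor's palette on $S$, replace $G$ by $G_S$, and pin these level sets.

**Proposition 7** (Guarantee for refinement). *Algorithm 1 terminates with load $O(B\log^3q)$ at each coordinate. The final group $G$ is closed, and the survivors form $\kappa$ orbits with $\log\kappa=O(L\log^2q)$. Moreover:*

*(a) the multiset of cell palettes in each column is the same for all survivors;*

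*(b) in an active column with cells of size at most $B$, each palette occupies less than a $1/B$ fraction of the cells;*

*(c) the support of every active coordinate is a single site. For an active pair, this site lies in a huge family, and each of the two entries either has this support or is fixed by $G$.*

### 5.3 Resolving the Families

By (c), the active coordinates split into disjoint sets $E_\Gamma$, one for each family. Proposition 6 applies to each nonempty $E_\Gamma$.

**Proposition 8** (Enforcing a profile). *For every survivor $x$ and nonempty $E_\Gamma$, one can enforce a set of survivors that contains $x$ and on which the profile of $\Gamma$ is constant. The load is $O(L\log^4q)$ on $E_\Gamma$ and zero elsewhere.*

Apply this to every family with the same $x$. By Proposition 6(b), each remaining survivor can be moved to $x$ one family at a time. So all remaining survivors lie in one orbit, which proves Theorem 4.

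**Proof idea.** Locating the fibers with a given palette costs one unit of load on every fiber. The difficulty is that $Q$ can have about $L^2$ bits of freedom, while a palette may reveal only one bit. Palettes that reveal $L$ bits can be afforded. Once none remain, every type has an orbit of size $2^{O(L)}$. A further constraint then either affects most types, which can happen only $\widetilde O(L)$ times, or affects a minority. An averaging argument locates such a minority without placing any load on the other fibers. Full proofs are in Appendix D.

## 6 Conclusion

We showed that $O(q^{4/3}\log^4q)$ nodes identify every stochastic block model among all graphons. The result concerns exact distributions, and it relies on the classification of finite simple groups through the results quoted in Appendix A. Natural next questions are whether $q^{1+o(1)}$ nodes suffice, and how many independent networks of this size are needed for stable estimation.

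## References

1. E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*, 2009.
2. E. Allman, C. Matias, J. Rhodes. Parameter identifiability in a class of random graph mixture models. *J. Statist. Plann. Inference*, 2011. arXiv:1006.0826.
3. L. Babai. Graph isomorphism in quasipolynomial time. *STOC*, 2016. arXiv:1512.03547.
4. P. Bickel, A. Chen, E. Levina. The method of moments and degree distributions for network models. *Ann. Statist.*, 2011.
5. A. Celisse, J.-J. Daudin, L. Pierre. Consistency of maximum-likelihood and variational estimators in the stochastic block model. *Electron. J. Stat.*, 2012.
6. A. Dawar, G. Wilsenach. Symmetric arithmetic circuits. *ICALP*, 2020.
7. S. H. Dharmawan, P. Chin. Bounded-order non-identifiability in latent structure block models: the fiber in closed form. arXiv:2611.23547.
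8. J. Dixon, B. Mortimer. *Permutation Groups*. Springer, 1996.
9. M. Göbel. Computing bases for rings of permutation-invariant polynomials. *J. Symbolic Comput.*, 1995.
10. S. Gordon, L. Schulman. Hadamard extensions and the identification of mixtures of product distributions. *IEEE Trans. Inform. Theory*, 2022.
11. A. Grzesik, D. Král', O. Pikhurko. Forcing generalized quasirandom graphs efficiently. arXiv:2303.04041.
12. P. Holland, K. Laskey, S. Leinhardt. Stochastic blockmodels: first steps. *Social Networks*, 1983.
13. S. Hordan, H. Derksen, M. Petrache, N. Dym. Degree bounds for separating polynomial and neural invariants for point clouds. arXiv:2610.26612.
14. M. Liebeck. On graphs whose full automorphism group is an alternating group or a finite classical group. *Proc. London Math. Soc.*, 1983.
15. M. Liebeck, A. Shalev. Simple groups, permutation groups, and probability. *J. Amer. Math. Soc.*, 1999.
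16. L. Lovász. *Large Networks and Graph Limits*. AMS, 2012.
17. L. Lovász, V. T. Sós. Generalized quasirandom graphs. *J. Combin. Theory Ser. B*, 2008.
18. E. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *J. Comput. System Sci.*, 1982.
19. A. Maróti. On the orders of primitive groups. *J. Algebra*, 2002.
20. A. Wigderson, A. Yehudayoff. Population recovery and partial identification. *Machine Learning*, 2016.
21. V. Zemlyachenko, N. Korneenko, R. Tyshkevich. Graph isomorphism problem. *J. Soviet Math.*, 1985.

## A Technical Lemmas

We use four published results.

**(F1)** [19, Theorem 1.1] A primitive group of degree $n$ has order at most $n^{1+\log n}$, unless it is one of four Mathieu groups or lies between $A_m^r$ and $S_m\wr S_r$ in a product action on subsets.

**(F2)** [15, Theorem 1.4] A $d$-tame primitive group of degree $n$ has a base of size $O(d)$, and hence order $n^{O(d)}$.

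**(F3)** [8, Theorem 5.2A] For large $s$, a subgroup of $A_s$ of index less than $\binom s3$ lies between the pointwise and setwise stabilizers of a set of at most two points.

**(F4)** [3, Theorem 1.3.1(a)] Let $P$ be a permutation group of degree at most $q$, and let $\phi:P\to A_r$ be surjective, with $r>\max\{8,2+\log q\}$. Call a point $a$ *unaffected* if $\phi(P_a)=A_r$. Then the pointwise stabilizer of all unaffected points maps onto $A_r$.

A simple section of $S_q$ has a proper subgroup of index at most $q$. To see this, take a minimal subgroup of $S_q$ that maps onto it, and consider the stabilizer of a moved point. Thus (F1) implies that, for large $q$,
$$\text{every nonalternating simple section of }S_q\text{ has order at most }q^{1+\log q}.\tag{1}$$

**Lemma A.1.** *Let a $d$-tame group act transitively on $n$ points. Along a decreasing chain of subgroups, the orbit of a given point shrinks strictly $O(d\log n)$ times.*

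*Proof.* Take a maximal chain of blocks of imprimitivity $Y_0\supset\dots\supset Y_r=\{a\}$, where $Y_0$ is the whole set. For a subgroup $R$, let $R_j$ be the group that $R_{Y_{j-1}}$ induces on the translates of $Y_j$ inside $Y_{j-1}$. For the full group these actions are primitive, so $\sum_j\log|R_j|=O(d\log n)$ by (F2).

The size of the $R$-orbit of $a$ is the product over $j$ of the sizes of the $R_j$-orbits of $Y_j$. Whenever it decreases, some $|R_j|$ is at least halved. ∎

**Lemma A.2.** *Let $\mathcal C$ be a collection of disjoint sets whose multiset of palettes is the same for all survivors. For a palette $\mu$, every function of the set $\{C\in\mathcal C:C\text{ has palette }\mu\}$ has load one on $\bigcup\mathcal C$ and zero elsewhere.*

*Proof.* Choose $\theta$ so that $\chi_C(x)=\prod_{e\in C}(\theta-x_e)$ distinguishes the finitely many palettes involved, and let $\chi_\mu$ be its value on $\mu$. For an outcome $\mathcal Z$ that occurs, consider
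$$\prod_{C\notin\mathcal Z}(\chi_C(x)-\chi_\mu).$$
All outcomes have the same size, so this product vanishes unless the outcome is $\mathcal Z$. In that case its value is a nonzero constant determined by the common multiset. ∎

Taking singletons gives the statement about level sets.

The next lemma is the partial identification argument of [20].

**Lemma A.3.** *On a set of $n$ vectors with arbitrary entries, the functions that depend on at most $\log n$ entries span all functions.*

*Proof.* Repeatedly fix a nonconstant entry at its least frequent value. This singles out one vector using at most $\log n$ entries. Remove that vector and repeat. The resulting indicators form a triangular basis. ∎

**Lemma A.4.** *Let $S$ be balanced. The following loads are on $S$ only.*

*(a) If the list of palettes of some given subsets of $S$ takes at most $n$ values, every function of this list has load $\log n$.*

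*(b) Two different multisets, each of at most $2q^2$ palettes, remain different when only the multiplicities of at most $k$ suitable values are retained.*

*(c) If the multiset of palettes of at most $2q^2$ given subsets of $S$ takes at most $n$ values, every function of it has load $k\log n$.*

*Proof.* For (a), encode the list by one entry for each value $\lambda$, recording the multiplicities of $\lambda$ in the subsets. This entry is a function of one level set. Apply Lemmas A.3 and A.2.

For (b), view palettes as multiplicity vectors. Some function has different sums over the two multisets. By Lemma A.3, so does a function of at most $k$ multiplicities.

For (c), use one entry for each set of at most $k$ values, recording the restricted multiset. This encoding is injective by (b), so we can argue as in (a). ∎

## B Proofs for Section 3

**Lemma B.1.** *Let $f_1,\dots,f_m$ be distinct elements of $L^\infty[0,1]$. For a set of $y\in[0,1]^{m-1}$ of positive measure, the vectors $\big(\prod_{l\in S}f_a(y_l)\big)_{S\subseteq[m-1]}$, $a\in[m]$, are linearly independent.*

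*Proof.* Put $v(y)=(f_a(y))_a$. Let $V_j$ be the span of the entrywise products of subsets of $v(y_1),\dots,v(y_j)$, including the all-ones vector.

If $V_j\ne\mathbb R^m$, then $\{v:v\circ V_j\subseteq V_j\}$ is a proper unital subalgebra of $\mathbb R^m$. It therefore lies in a hyperplane $v_a=v_b$. With positive probability $v(y_{j+1})$ is outside this hyperplane, and then $\dim V_{j+1}>\dim V_j$. ∎

### B.1 Proof of Proposition 2

Take independent uniform $z,z'\in[0,1]^m$ and $y\in[0,1]^{m-1}$, and define
$$R_m(U)=\mathbb E_{z,z'}\Big(\mathbb E_y\det\Big[\prod_{l<m}\big(1+U(z_a,y_l)U(z'_b,y_l)\big)\Big]_{a,b\le m}\Big)^2 .$$
Expanding the square with two independent copies of $y$ gives a multilinear polynomial on $4m-2$ nodes.

Let $\Psi_z(y)$ be the exterior product of the $m$ vectors $\big(\prod_{l\in S}U(z_a,y_l)\big)_S$. The inner expectation is the $L^2$ inner product $\langle\Psi_z,\Psi_{z'}\rangle$. Thus $R_m(U)$ is the squared Hilbert–Schmidt norm of the positive operator $\mathbb E\,\Psi_z\otimes\Psi_z$. It vanishes exactly when $\Psi_z=0$ almost surely.

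By Lemma B.1, this means that $m$ random rows $U(z_a,\cdot)$ almost surely contain a repetition. Equivalently, $U$ is an SBM with fewer than $m$ communities. Apply this with $m=q$ and $m=q+1$. ∎

### B.2 Proof of Proposition 3

By Lemma B.1, there are $S_1,\dots,S_q\subseteq[q-1]$ such that
$$\Delta(y)=\det\Big[\prod_{l\in S_b}W_{a,y_l}\Big]_{a,b},\qquad y\in[q]^{q-1},$$
is not identically zero for the first model. We use the same sets for both models. For $u\in[q]^q$, replacing $a$ by $u_a$ gives a determinant $\Delta(u;y)=\operatorname{sgn}(u)\Delta(y)$, where $\operatorname{sgn}(u)=0$ unless $u$ is a bijection.

Let $\mathcal I$ consist of $\varnothing$, $[q]$ and, for each of $\lceil\log q\rceil$ binary digits, the two sets of indices on which that digit is constant. Given tuples $u,u'$, let $u^I$ equal $u'$ on $I$ and $u$ elsewhere. The *link* between $u$ and $u'$ is
$$\prod_{I\in\mathcal I}\Delta(u^I;y^I),$$
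where the $y^I$ are the communities of separate tuples of auxiliary nodes. A nonzero link forces $u$ to be a bijection and $u'(I)=u(I)$ for all $I$. Hence $u'=u$. In that case the link equals $\prod_I\Delta(y^I)$, since $|\mathcal I|$ is even.

It suffices to treat a monomial $p$, of degree $d_a\le D$ in $\pi_a$. We build a polynomial in the edge probabilities as follows.

- Take $D$ tuples of $q$ nodes, arrange them in a cycle, and link consecutive tuples.
- For each $l\in[D]$, form another tuple from the $l$-th by replacing its $a$-th node with a new node whenever $d_a\ge l$. Link these two tuples.
- Use one collection $(y^I)_I$ for the odd links of the cycle, a second for the even links, and a third for the remaining links.
- Realize the factors $W_{ab}$ of $p$ by distinct edges between positions $a$ and $b$ of the $D$ main tuples. There are $D^2$ such edges for $a\ne b$, and $\binom D2$ for $a=b$.

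Links that share auxiliary nodes are otherwise disjoint. So the polynomial is multilinear, and it uses at most $n$ nodes. Its expectation is
$$c\sum_{g\in S_q}p(gt),\qquad c=\Big(\prod_a\pi_a\Big)^D\big(\mathbb E\Delta^{D/2}\big)^{2|\mathcal I|}\big(\mathbb E\Delta^{D}\big)^{|\mathcal I|}.$$
For the first model, $c>0$ because $D/2$ is even. Taking $p=1$ shows that $c$ is the same for both models, so we may divide by it. ∎

## C Proofs for Section 4

### C.1 Proof of Proposition 5

(a) A simple quotient of $G^\circ$ has $A_L$ as a section. By (1), it is $A_s$ with $s\ge L$. Take as sites the $s$ subgroups of index $s$ that contain the kernel; $G$ acts on sites by conjugation. A group maps onto the product of its nonabelian simple quotients with distinct kernels.

(b) Since $q<\binom L3$, (F3) applies to the image of $G_a^\circ$ in each $\mathrm{Alt}(\Gamma)$. This defines $T(a)\cap\Gamma$ as the complement of the long orbit. The $G^\circ$-orbit of $a$ has size at least
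$$\prod_\Gamma\binom{|\Gamma|}{|T(a)\cap\Gamma|},\tag{2}$$
which exceeds $q$ if $|T(a)|\ge3$.

If $T(a)=\varnothing$, then by (F4) the kernel of $G^\circ$ on the orbit of $a$ maps onto every simple quotient of $G^\circ$. This kernel is therefore all of $G^\circ$. The converse follows from (2).

(c) The first claim also follows from (2). The image of $G^{(L^2)}$ in the product over huge families is normal with $L^2$-tame quotient, so it is the whole product.

The group $G^{(L^2)}$ acts trivially on every invariant set of size less than $L^2$, and in particular on every other family. Suppose $T(a)$ is nonempty and meets no huge family. Then this group preserves the set of points with support $T(a)$. That set has size at most $q/L<L^2$, so $a$ is fixed. ∎

### C.2 Proof of Proposition 6

In this proof, write $T(a)$ for the part of the support in $\Gamma$. Every site of $\Gamma$ is the support of some point. Hence, for $Z\subsetneq\Gamma$, the group $G[Z]$ fixes all sites of $\Gamma\setminus Z$ and preserves $Z$.

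Put $\ell=\lceil\log q\rceil+9$. Applying (F4) to the preimage of $\mathrm{Alt}(Z)$ in $G^\circ$ shows that
$$G^\circ\cap G[Z]\ \text{ induces }\ \mathrm{Alt}(Z)\quad\text{whenever }|Z|\ge\ell.\tag{3}$$
All sets of sites chosen below have size $O(\ell)$, so unused sites are always available. Write $\sim$ for lying in the same $G$-orbit.

**Step 1.** *If $u\in G[Z]$ and $T(b)\cap Z$ avoids $T(a)\cup T(ua)$, then $(ua,b)\sim(a,b)$.*

Enlarge $T(b)\cap Z$ to a set $Z'$ of size $\ell$, using sites outside $Z$ and outside the three supports. By (3), some $h\in G[Z']$ moves $T(b)$ off $Z$. Then $h$ fixes $a$ and $ua$, while $u$ fixes $hb$. So $h^{-1}uh$ maps $(a,b)$ to $(ua,b)$.

**Step 2.** *Let $Z,J$ be disjoint, and let $g\in G[Z\cup J]$ preserve $Z$. Some $f\in G[Z]$ agrees with $g$ on all points with $T(a)\subseteq Z$.*

We may assume $|J|\ge\ell$. Choose a new set $J'$ of the same size, and $h\in G[J\cup J']$ with $hJ=J'$. Put $g'=hgh^{-1}$. Then
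$$g'\in G[Z\cup J'],\qquad u:=g^{-1}g'=(g^{-1}hg)h^{-1}\in G[J\cup J'].$$
Partition the points into three sets:

- $X_0$, whose supports avoid $Z$;
- $X_1$, whose supports meet $Z$ and avoid $J$;
- $X_2$, whose supports meet both $Z$ and $J$.

Supports have size at most two, so those in $X_2$ avoid $J'$. Define $f$ to be the identity on $X_0$, to be $g$ on $X_1$, and to be $g'$ on $X_2$. It permutes each of the three sets.

We check that $(fa,fb)\sim(a,b)$. This is clear when $a,b$ lie in the same set. If $b\in X_0$, apply Step 1 to $g$ or $g'$. If $a\in X_2$ and $b\in X_1$, then $(fa,fb)\sim(ua,b)$. Step 1 applies to $u$, because $ua\in X_2$ and $T(b)$ avoids $J$. Closedness now gives $f\in G$.

**Step 3.** For $i\ne1$, apply Step 2 with $Z=\{1,i\}$ to a lift of a double transposition from (3). This gives $\tau_i\in G[\{1,i\}]$ exchanging sites $1$ and $i$. Let $\tau_1$ be the identity, and identify $F$ with $F_i$ through $\tau_i$.

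For $g\in G_\Gamma$, let $\rho(g)$ be the class in $Q$ of $\tau_{g(i)}^{-1}g\tau_i$ restricted to $F$. Changing $i$ to $j$ multiplies this element on the left by
$$\tau_{g(j)}^{-1}\,(g\tau_j\tau_i^{-1}g^{-1})\,\tau_{g(i)}.$$
This factor fixes site $1$ and lies in $G[\{1,g(1),g(i),g(j)\}]$. By Step 2, its restriction to $F$ belongs to $K$. So $\rho$ does not depend on $i$, and is therefore a homomorphism. This proves (a).

Choosing $i\notin Z$ shows that $\rho$ is trivial on $G[Z]$ for every $Z\subsetneq\Gamma$. Thus the $\tau_i$ permute the types of the fibers arbitrarily. The groups $G[\{i\}]$ then adjust each fiber within its type. This proves (b).

For (c), it suffices to show that $G^\circ\cap\ker\rho$ has nontrivial image in every simple quotient of $G^\circ$. For $\mathrm{Alt}(\Gamma)$ this follows from (3). For any other family, (F4) gives a subgroup that maps onto its alternating group and fixes $E'$ pointwise. ∎

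## D Proofs for Section 5

### D.1 Proof of Proposition 7

**Step 1: the rules can be implemented.** Suppose Rule 0 does not apply. By Lemma A.4(b), every $G$-invariant collection of at most $2q^2$ sets has the same multiset of palettes for all survivors. In particular, all orbits are balanced. Lemma A.2 then implements Rules 1 and 2.

In Rule 3, the palette of $S$ has at most $2q^2$ possible values. Enforcing it costs at most $k$ on $E$, by Lemma A.4(a). Passing to $G_S$ multiplies $\kappa$ by at most $2q^2$. Every new group is obtained by stabilizing subsets of $E$, so it is closed.

**Step 2: the load.** Each use of Rule 3 decreases $\sum_{a\in X}\log|Ga|$ by $\Omega(L^2)$. So it is used $O(L\log q)$ times, and the total increase of $\log\kappa$ is $O(L\log^2q)$. Rule 0 at least halves $\kappa$, so its total load is $O(L\log^3q)$.

Fix a coordinate $e$. The pins of Rule 3 cost at most $B$ at $e$, and only when its orbit is halved. Rule 2 either costs one and shrinks its orbit by a factor $1-1/B$, or costs at most $B+1$ and makes it inactive. These contributions total $O(B\log q)$.

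For Rule 1, start a new epoch whenever the column of $e$ has halved. Let $\mathcal C$ be the set of columns in its orbit at the start of an epoch. During the epoch, each current column in this orbit occupies more than half of a member of $\mathcal C$. Different current columns therefore lie in different members. So each use of Rule 1 strictly shrinks the orbit of the member containing $e$.

The action on $\mathcal C$ is $B$-tame, so Lemma A.1 allows $O(B\log q)$ uses per epoch. There are $O(\log q)$ epochs and each use costs $k$, giving $O(B\log^3q)$. These bounds also prove termination.

**Step 3: properties (a) and (b).** If two columns of an orbit had different multisets of cell palettes, Lemma A.4(b) would make Rule 1 applicable. Together with Step 1, this gives (a). Since Rule 2 does not apply, (b) follows. It also follows that an active column is not a singleton.

**Step 4: property (c).** By Proposition 5, an active column $C$ that violates (c) is of one of three kinds:

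1. its points have supports of size two;
2. its pairs have entries supported on two different sites of huge families;
3. its pairs have one entry supported in a huge family, and the other entry is fixed by $G^{(L^2)}$ but not by $G$.

The cells have size at most $q/\binom L2$, $2(q/L^2)^2$ and $q/L^2$, respectively. Each bound is at most $B$, so (b) applies. We show that Rule 3 is applicable.

In cases 1 and 2, the cells are indexed by the edges of a complete or complete bipartite graph on sites. A *line* is the union of the cells at one site. Some line has no palette on more than $0.9$ of its cells. Otherwise the majority palettes of the two lines through a random cell would agree with probability above $0.8$. Fixing a suitable line, we would find one palette on more than $0.7$ of all cells, contrary to (b).

Let $S$ be such a line. In case 3, let $S=C$. In every case $S$ is at most half of its orbit. It has at most $2q^2$ translates, since a coordinate lies in at most two of them. Its cells are indexed by all, or all but one, of the sites of a family $\Gamma$ with $|\Gamma|\ge B$.

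Choose values one at a time, and classify the cells of $S$ by their multiplicities of the chosen values. While a class contains more than $0.9$ of the cells, choose a value that splits it. Stop after at most $B$ values. At least $B-1$ cells now lie in classes containing at most $0.9$ of the cells. So under the stabilizer of $S$ and of these level sets, a set $I\subseteq\Gamma$ of at least $B-1$ sites has orbits of size at most $0.9|\Gamma|$.

In cases 2 and 3, at least $L^2-1$ points have their support in $I$. Their orbits shrink to at most $0.9$ of their former size.

In case 1, at least $\binom{L-1}2\ge L^2/4$ points of $C$ have supports meeting $I$. The new orbit of each lies among the points of $C$ whose supports meet a fixed set of at most $0.9|\Gamma|$ sites. These form at most $0.995$ of $C$.

Thus Rule 3 applies, a contradiction. ∎

### D.2 Enforcing the Type of One Fiber

For a profile $M$ and a palette $\mu$, let $M_\mu$ be the submultiset of types with palette $\mu$.

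**Lemma D.1.** *In the setting of Proposition 6, suppose $|H^F|\le L!$. Let $\mathcal Y\subseteq\mathbb R^{E'}$ be a union of $\kappa'$ orbits of $G_\Gamma$ with a common palette, where $\log\kappa'=O(L\log^2q)$. Every function of the profile has load $O(L\log^3q)$ on $\mathcal Y$.*

*Proof.* There are at most $n=\kappa'L!$ profiles, and at most $sn$ vectors occur on fibers. To enforce a given profile, first enforce its multiset of fiber palettes by Lemma A.4(c).

By Lemma A.3, its indicator is then a combination of functions of at most $\log n$ of the entries $M_\mu$. Locating the fibers with these palettes costs $\log n$, by Lemma A.2. Each located fiber is balanced. Reading its vector costs $\log(sn)$ on that fiber alone, by Lemma A.4(a). Summing over the outcomes proves the claim. ∎

We now return to the final state of Algorithm 1, and fix a family $\Gamma$ that is not huge. By Proposition 7(c), $E_\Gamma$ consists of points, so $|F|\le q/L\le L^2/8$. Let $\mathcal T$ be the set of types that occur in survivors.

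**Lemma D.2.** *For each $y\in\mathcal T$, there is a $K$-invariant polynomial $p_y$ of load $d=O(L\log^3q)$ that equals one on $y$ and zero on all other types in $\mathcal T$ with the same palette.*

*Proof.* The vectors that occur on $F$ with this palette form at most $\kappa q$ orbits of the closed group $H$. Fix a target vector of type $y$.

First enforce the target's palette on every $H^\circ$-orbit in $F$. Begin with the $H$-orbits, using Lemma A.4(a). Inside each, descend a maximal chain of systems of imprimitivity for the $L$-tame action on its $H^\circ$-orbits. Given a balanced block, the list of palettes of its subblocks has at most $\kappa q^2|P|$ values, where $P$ is the primitive group induced on them. By (F2), $\log|P|=O(L\log q)$. There are at most $\log q$ levels, so the total load is $O(L\log^3q)$.

Next apply Proposition 5 to $H$. Since $|F|<\binom L2$, bound (2) shows that the $H$-supports of points of $F$ have size at most one. The entries with empty support have already been enforced. For each family $\Gamma'$ of $H$, the points of $F$ supported in $\Gamma'$ form a balanced set whose fibers have size at most $L$. Lemma D.1 enforces the target's profile there, with $\kappa'\le\kappa q^2$.

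We claim that $H[\Gamma']\le G[\{1\}]$ for each $\Gamma'$ that supports a point of $F$. By Proposition 6(c), every element of $H^\circ$ agrees on $F$, and hence on $\Gamma'$, with an element of $G[\{1\}]$. Both groups are normal in $H$. Taking commutators shows that $H^\circ\cap G[\{1\}]$ induces $\mathrm{Alt}(\Gamma')$. So the $H$-support of any point fixed by $G[\{1\}]$ avoids $\Gamma'$, which proves the claim.

By Proposition 6(b), all remaining vectors have type $y$. Average the resulting polynomial over $K$ and rescale. ∎

### D.3 Enforcing a Multiset of Types

**Lemma D.3.** *Let $P\le Q$ be $\lceil\log^2q\rceil$-tame. Let $\mathcal M$ be a union of at most $\kappa'$ orbits of $P$ on multisets of $m\le q$ types from $\mathcal T$, where $\log\kappa'=O(L\log^2q)$. Suppose all members have the same multiset of palettes. On the arrays of $m$ fibers with profile in $\mathcal M$, every function of the profile has load $O(L\log^4q)$.*

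*Proof.* We prove the bound $O(L\log^3q\cdot\log(2m))$ by induction on $m$.

It suffices to enforce some nonempty set of arrays with a common profile. Averaging over $K\wr S_m$ and rescaling then gives the indicator of that profile. Translating by $P$ gives the indicator of every profile in its orbit. Removing this orbit and repeating gives a triangular basis.

We keep a set of *unfinished* positions. The multiset of types at the finished positions is fixed. We update $P$ and $\mathcal M$ so that $\mathcal M$ lists the possible multisets at the unfinished positions.

To *open* a palette $\mu$ at $M\in\mathcal M$, locate the unfinished fibers with palette $\mu$ by Lemma A.2. Then use the polynomials $p_y$ to enforce that their types form $M_\mu$. These positions become finished. Replace $P$ by the stabilizer of $M_\mu$, and $\mathcal M$ by
$$\{M'-M_\mu:M'\in\mathcal M,\ M'_\mu=M_\mu\}.$$
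Opening costs one on each unfinished position and a further $d$ on each newly finished one. It does not increase the number of orbits.

Repeatedly apply the first applicable step below.

**(i) Two members of $\mathcal M$ contain different numbers of types from some $P$-orbit.** Choose $M$ so that its count is shared by at most half of the orbits in $\mathcal M$. Open the palette of these types at $M$. This happens at most $\log\kappa'$ times.

**(ii) Some $M\in\mathcal M$ contains a type $y$ with $|Py|>m2^L$.** Open its palette $\mu$ at $M$. The translates of $M_\mu$ cover $Py$, so its stabilizer has index at least $2^L$. Since $|P|\le|F|!$, this happens $O(L\log q)$ times.

**(iii) Some $M_\mu$ is not $P$-invariant.** Let $R$ be its stabilizer. Call a type $y$ *sensitive* if $R$ is intransitive on $Py$. Some type in $M_\mu$ is sensitive. Since (i) does not apply, all members of $\mathcal M$ contain the same number $r$ of sensitive types, counted with multiplicity.

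If $r$ exceeds half the number of unfinished positions, open $\mu$ at $M$.

Otherwise consider, for each sensitive $y$, the polynomial
$$\psi_y=\frac1{|R|}\sum_{g\in R}p_y\circ g-\frac1{|P|}\sum_{g\in P}p_y\circ g .$$
It vanishes on every insensitive type, whatever its palette, while
$$\psi_y(y)=\frac1{|Ry|}-\frac1{|Py|}\ne0.$$
So a generic linear combination $\psi$ has load $d$ and is nonzero on exactly the sensitive types in $\mathcal T$.

Choose $r$ unfinished positions and multiply the values of $\psi$ there. The product is nonzero exactly when these positions hold all the sensitive fibers. By induction, enforce that their profile is the sensitive part of $M$. The product is then a nonzero constant, which we divide out. Finish these positions and pass to the stabilizer of their profile. No load has been placed on any other position.

If no step applies, all members of $\mathcal M$ are $P$-invariant and have equal counts in every orbit. Hence $\mathcal M$ is a singleton, as required.

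It remains to count the openings in (iii). Fix an array that survives to the end. Each such opening strictly shrinks the orbits of the types at more than half of its unfinished positions. Since (ii) does not apply, these orbits have size at most $m2^L$. By Lemma A.1, each can shrink at most $\Lambda=O(L\log^2q)$ times. So there are $O(\Lambda)$ such openings before the number of unfinished positions halves, and $O(L\log^3q)$ in total.

Each position therefore receives load $O(L\log^3q)$, plus the load of at most one recursive call on at most $m/2$ positions. This completes the induction. ∎

### D.4 Proof of Proposition 8

The set $E_\Gamma$ is a union of columns, so it is balanced. The survivors form at most $\kappa q$ orbits of $G_\Gamma$. Call a column *thin* if its cells have size at most $L$.

**Case 1: $\Gamma$ is huge.** By Proposition 7(c), the action of $H$ on $F$ is determined by its action on the points with support $\{1\}$. There are at most $q/L^2\le L$ of these, so Lemma D.1 applies.

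**Case 2: $\Gamma$ is not huge, and $E_\Gamma$ has at least $L$ thin columns.** Select $L$ thin columns. Assign the fewer than $L^2$ sites to them, at most $L$ to each. For a site $i$, let $Z_i$ be the set of sites whose cell in the assigned column has, in $x$, the same palette as the cell of $i$. By Proposition 7(b), $|Z_i|<L$. By Proposition 7(a) and Lemma A.2, we can enforce with load $L$ that each of these palettes occurs exactly on its set $Z_i$.

The nonempty sets $Z_i\setminus\bigcup_{j<i}Z_j$ partition $\Gamma$ into groups of fewer than $L$ sites. The survivors lie in at most $\kappa q^{L+1}$ orbits of the subgroup of $G_\Gamma$ that preserves each selected column. An element of this subgroup that maps one remaining survivor to another preserves every $Z_i$.

Hence the list of palettes of the groups has at most $\kappa q^{L+1}$ values. The list of fiber palettes within one group has at most $\kappa q^{L+1}L!$ values. Two rounds of Lemma A.4(a) enforce the palette of $x$ on every fiber, with load $O(L\log^2q)$. Lemma D.2 then enforces every type.

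**Case 3: $\Gamma$ is not huge, and $E_\Gamma$ has fewer than $L$ thin columns.** Every other column contains more than $L^2$ points, so there are at most $2L$ columns in all. The group $G[\{1\}]$ preserves each of them, since it fixes their points outside $F$. Together with Proposition 6(c), this shows that the cells in $F$ are exactly the $K$-orbits. Let $P\le Q$ be the kernel of the action on these cells. Its index is at most $(2L)!$.

Suppose $A_r$ is a composition factor of $P$. Then some permutation group $N$ on $F$, with $K\le N$ and $N/K\le P$, maps onto $A_r$ with $K$ in the kernel. The groups $N$ and $K$ have the same orbits, so $N=KN_a$ for every $a\in F$. All points are therefore unaffected, and (F4) gives $r\le\max\{8,2+\log q\}$.

Combining this with (1), every composition factor of $P$ has order at most $q^{1+\log q}$. So $P$ is $\lceil\log^2q\rceil$-tame.

Enforce the multiset of fiber palettes of $x$ by Lemma A.4(c). The remaining profiles form at most $\kappa q(2L)!$ orbits of $P$. Lemma D.3 enforces the profile of $x$ with load $O(L\log^4q)$. ∎
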